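# Exact correction of Θ(√N) faulty channels by a superposition of causal orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit that must cross $N$ channels in sequence is lost if one of them erases it. We show that a superposition of orders turns such a line into an error-correcting code. Assume that the order register and the fixed operations between consecutive channels are noiseless. Then an unencoded qubit can be recovered exactly and deterministically when any $t$ channels are replaced by arbitrary unknown ones, for $t$ up to a constant times $\sqrt N$. The protocol uses fixed Pauli gates and one four-outcome measurement of the order register. The square root is optimal, even with arbitrary encoding, repeaters and decoding. If all channels carry unknown noise of small strength $p$, the error can be made at most $e^{-c/p}$ on every line of length $N\ge p^{-2}$. The exponent $1/p$ is optimal as long as $\log N=O(1/p)$. The same scaling laws hold in every fixed dimension.

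---

*Introduction.* Quantum error correction normally protects a message by spreading it over many carriers, of which only a few are damaged. This option is absent when a single carrier has to visit every noisy device. The bottleneck inequality expresses the difficulty: channels in series transmit no more than the worst of them.

The quantum SWITCH [1] lets a quantum register decide the order of the devices, and it can improve communication through them [2]. Salek, Ebler and Chiribella [3] found that it violates the bottleneck inequality for quantum information. Their example is a bit flip and a phase flip, and the violation appears at *large* flip probabilities. In that regime the two channels are an $X$ gate and a $Z$ gate that occasionally fail, and a single failure flips the order qubit. The order qubit therefore acts as the syndrome of a small error-detecting code.

Later work obtained perfect transmission through two copies of a particular entanglement-breaking channel [4], and heralded transmission with error $O(1/N)$ through $N$ completely depolarizing channels [5]. Probabilistic distillation and capacity gains are known for qubit Pauli channels [6,7]. These results assume a specified form of noise. Errors can also be corrected with the help of trusted gates, either switched with the noisy evolution [8] or controlled directly by a noiseless register [9]. Direct control can correct every channel at once, and has been criticized as a side channel [10].

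This leaves a basic question. Suppose that no device inside the SWITCH is trusted, and that neither the locations nor the form of the faults are known. How many faults can the superposition of orders correct?

Here we show that the answer is $\Theta(\sqrt N)$ for exact correction of a message of fixed dimension, with a noiseless order register and noiseless intermediate nodes. In a definite order the answer is zero. We also bound the best achievable error from both sides when there are more faults, and when every channel is weakly noisy.

The proofs connect causal order with the $k$-deck problem, which asks what the subsequence counts of a word reveal about it [11,12]. Our converse adapts the polynomial method used for that problem [11,13]. For the construction we need random words of quadratic length whose subsequence counts perfectly hide their first symbol. Matching the subsequence statistics of mixtures is an idea from population recovery [14]. The version needed here has constraints between adjacent letters, and we prove it by an operator inequality.

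*Preliminaries.* A message of dimension $d\ge2$ is encoded in a finite-dimensional particle, which crosses each of $N$ *links* once. Link $k$ is a channel $\mathcal E_k=\mathcal B_k\mathcal N_k\mathcal A_k$. Here $\mathcal N_k$ is the noise, and $\mathcal A_k,\mathcal B_k$ are fixed operations attached to the link. After step $j<N$, a *node* applies a fixed channel $\mathcal R_j$, whichever link was crossed at that step. Intermediate nodes appear in the network models of [5,10], and attached operations are used in [3,7].

An order is a permutation $\pi$, with $\pi(j)$ the link crossed at step $j$. The SWITCH has Kraus operators
$$
\sum_\pi E_{\pi(N)}R_{N-1}E_{\pi(N-1)}\cdots R_1E_{\pi(1)}\otimes|\pi\rangle\langle\pi| ,\tag{1}
$$
where each $E_k$ and $R_j$ runs over the Kraus operators of $\mathcal E_k$ and $\mathcal R_j$. The resulting channel is multilinear in the links and independent of their Kraus representations. The order register starts in a fixed state $\omega$, and we write $\mu(\pi)=\langle\pi|\omega|\pi\rangle$. The receiver decodes from the particle and the order register. The register controls nothing except the order, and the operations share no memory.

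A *protocol* is a choice of all these ingredients other than the noise. In particular, the decoder does not depend on the noise. If $\mathcal T$ is the overall channel on the message, the *error* is $\frac12\|\mathcal T-\mathcal I\|_\diamond$. Link $k$ is *faulty* if $\mathcal N_k\ne\mathcal I$. A protocol *corrects $t$ faults* if $\mathcal T=\mathcal I$ whenever at most $t$ links are faulty.

Let $G=\mathbb Z_d^2$ and $\zeta=e^{2\pi i/d}$. The Pauli operators $P_g=X^{g_1}Z^{g_2}$, with $ZX=\zeta XZ$, satisfy
$$
P_g^\dagger P_aP_g=\zeta^{[a,g]}P_a,\qquad [a,g]=a_2g_1-a_1g_2 .\tag{2}
$$
Our constructions are *Pauli protocols*, defined as follows. There is no encoding. Link $k$ consists of its noise followed by a gate $P_{z_k}$, and each node applies a Pauli gate. The order register starts in $\sum_\pi\sqrt{\mu(\pi)}|\pi\rangle$. At the end it is measured with $d^2$ outcomes, and the receiver applies a Pauli correction. For a qubit, the receiver thus needs only two classical bits from whoever holds the register. A faulty link is an arbitrary channel, so its attached gate need not work either.

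*Correcting one fault with four links.* Consider a qubit and four links without attached gates. Let the nodes apply $X,Z,X$, and superpose the orders
$$
1234,\qquad 2143,\qquad 3412,\qquad 4321
$$
with equal amplitudes. This protocol corrects one fault.

We verify the statement in any dimension, using $d^2$ links labelled by $G$. List $G$ as $h_1=0,h_2,\dots,h_{d^2}$. Choose the node gates so that their product before step $j$ is proportional to $P_{h_j}$, as in a cycle of dynamical decoupling [15]. For $h\in G$, let the order $\pi_h$ place link $k$ at the step $j$ with $h_j=k+h$. Superpose these $d^2$ orders uniformly.

If link $k$ applies $P_a$, the evolution in order $\pi_h$ is $\zeta^{[a,k+h]}UP_a$, where $U$ is the product of the node gates. Up to a phase, the order register ends in
$$
\frac1d\sum_{h\in G}\zeta^{[a,h]}|\pi_h\rangle .
$$
These states are orthonormal and do not depend on $k$. Measuring in this basis reveals $a$, and the receiver undoes $UP_a$. Every Kraus operator is a linear combination of Pauli operators, so the same procedure corrects any channel on any one link.

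Even a completely depolarizing link therefore leaves the line with its full quantum capacity $\log d$. This is the largest possible violation of the bottleneck inequality.

*Correcting many faults.* Our main result is the following.

**Theorem 1.** *Let $d\ge2$ and $t\ge1$.*

*(a) There is a constant $C=C(d)$ such that, for every $N\ge Ct^2$, some Pauli protocol on $N$ links corrects $t$ faults. An order register of $O(t\log N)$ qubits suffices.*

*(b) Every protocol that corrects $t$ faults has*
$$
N\ge 1+(d^2-1)\lceil t/2\rceil^2 .
$$

For $t=1$, part (b) shows that the $d^2$ links used above are the minimum.

With several faults, the phases written on the order register also depend on the relative order of the faulty links. To track them, define the *frame* $\xi_k(\pi)\in G$ as the sum of the labels of all link and node gates that precede link $k$ in order $\pi$. For a set $T$ of links, consider the joint distribution under $\mu$ of their relative order and their frames. Call $T$ *blind* if this distribution is unchanged when any fixed $h\in G$ is added to all the frames. Subsets of blind sets are blind.

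**Lemma 2.** *Fix Pauli gates and a distribution $\mu$. Let $\mathfrak F$ be a family of sets of links such that the union of any two members is blind. Then one measurement with $d^2$ outcomes, followed by a Pauli correction, exactly corrects all noise confined to any member of $\mathfrak F$.*

**Proof.** Let link $k$ suffer the error $P_{a_k}$, and put $\sigma(a)=\sum_ka_k$. Without errors, the evolution in order $\pi$ is $\theta(\pi)U$, where $\theta(\pi)$ is a phase and $U$ is a fixed Pauli operator. Commuting the errors past the preceding gates with (2), we find that the map from the message to the particle and register is
$$
W_a=UP_{\sigma(a)}\otimes|\varphi_a\rangle,\qquad
|\varphi_a\rangle=\sum_\pi\sqrt{\mu(\pi)}\,\theta(\pi)\,\theta_a(\pi)\,\zeta^{\sum_k[a_k,\xi_k(\pi)]}|\pi\rangle .\tag{3}
$$
The phase $\theta_a(\pi)$ comes from multiplying the $P_{a_k}$ in order $\pi$. It depends only on the relative order of the links in the support of $a$.

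Let $a$ and $a'$ be supported in members of $\mathfrak F$. Then
$$
\langle\varphi_{a'}|\varphi_a\rangle=\mathbb E_\mu\Big[\overline{\theta_{a'}}\,\theta_a\,\zeta^{\sum_k[a_k-a'_k,\xi_k]}\Big].
$$
By blindness, this number equals itself times $\zeta^{[\sigma(a)-\sigma(a'),h]}$ for every $h$. It therefore vanishes unless $\sigma(a)=\sigma(a')$.

Let $\mathcal H_g$ be the span of those $|\varphi_a\rangle$ with $\sigma(a)=g$ and with $a$ supported in a member of $\mathfrak F$. These spaces are mutually orthogonal. For noise confined to a member of $\mathfrak F$, every Kraus operator has the form $\sum_gUP_g\otimes|\psi_g\rangle$ with $|\psi_g\rangle\in\mathcal H_g$. Measuring $g$ and applying $(UP_g)^\dagger$ restores the message. ∎

Blindness is a strong requirement, because the first link always has frame $0$. We meet it with the following combinatorial statement.

Consider words over the alphabet $\Sigma=G\times G$. Write $\binom wu$ for the number of occurrences of $u$ as a subsequence of $w$, not necessarily contiguous. Write $w+h$ for the word obtained by adding $(h,h)$ to every letter. Let $v_1,v_2,\dots$ be the sequence of period four with
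$$
(v_1,v_2,v_3,v_4)=(e_1,0,e_2,0),\qquad e_1=(1,0),\quad e_2=(0,1).
$$
A *path from $x_1$ to $y_n$* is a word $(x_1,y_1)\cdots(x_n,y_n)$ such that $4$ divides $n$ and $x_{j+1}=y_j+v_j$ for all $j<n$.

**Lemma 3.** *For every $s\ge1$ there are a length $n$, with $s\le n=O_d(s^2)$, and probability distributions $\nu_h$, $h\in G$, with two properties. First, $\nu_h$ is supported on paths of length $n$ from $h$ to $0$. Second, $\mathbb E_{w\sim\nu_h}\binom wu$ is independent of $h$ for every word $u$ of length at most $s$.*

The proof is in Appendix A. To turn the lemma into a protocol, take $s=2t$ and form $n$ *groups* of $d^2$ links. In each group the gate labels run through $G$. These groups form the *shell*. All other links form the *core*, and may have any gates whose labels sum to zero.

Draw $g\in G$ uniformly and draw $w$ from $\nu_{-g}$. Then $w+g=(x_1,y_1)\cdots(x_n,y_n)$ is a path from $0$ to $g$. Independently, number the groups $1,\dots,n$ uniformly at random. Let $\mu$ be the distribution of the following order.

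1. For $j=1,\dots,n$, cross the link of group $j$ with gate $y_j-x_j$. The next node applies the gate $v_j$.
2. Cross the core in a fixed order.
3. For $j=n,\dots,1$, cross the other $d^2-1$ links of group $j$, sorted by a fixed ordering of $G$. If $j>1$, the next node applies the gate $-v_{j-1}$.

All other node gates are trivial. The node gates depend only on the step number, as the model requires.

**Proposition 4.** *The shell has at most $Ct^2$ links, where $C=C(d)$. The protocol exactly corrects all noise confined to the whole core together with any $t$ groups.*

**Proof.** In stage 1, the link of group $j$ takes the frame from $x_j$ to $y_j$. Since $v_n=0$, the core is entered and left with frame $g$. The elements of $\mathbb Z_d^2$ sum to zero, so in stage 3 the remaining links of group $j$ take the frame from $y_j$ back to $x_j$. The next node takes it to $y_{j-1}$.

Let $T$ consist of the core and $r\le2t$ groups. The relative order and the frames of its links are determined by three data: the ranking of these $r$ groups, the word $u\in\Sigma^r$ formed by their letters in that ranking, and $g$. Replacing $(u,g)$ by $(u+h,g+h)$ preserves every difference $y_j-x_j$. It therefore preserves the relative order and adds $h$ to every frame.

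The probability of any given triple of data is
$$
\frac1{d^2}\,\frac{(n-r)!}{n!}\;\mathbb E_{w\sim\nu_{-g}}\binom w{u-g}.
$$
By Lemma 3 this depends only on $u-g$. Thus $T$ is blind, and Lemma 2 applies. The shell has $d^2n=O_d(t^2)$ links. ∎

**Proof of Theorem 1(a).** Put all links outside the shell in the core, with trivial gates. By the preceding proof, every set of $2t$ links is blind. This property is determined by at most $(Nd^2)^{2t}$ probabilities, one for each ordered list of $2t$ links with their frames. By Carathéodory's theorem, a distribution on at most $(Nd^2)^{2t}+1$ orders has the same probabilities. Apply Lemma 2 to this distribution and the family of all sets of $t$ links. ∎

The shell thus does the work of the controlled Pauli gates of [9], although each of its components may fail.

*The square-root limit.* We now consider arbitrary protocols. The converse rests on the fact that the first erasing link receives all the information then carried by the particle.

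Fix any channel $\mathcal C$ from the particle to the message space. Consider the channel that encodes the message, performs the first $j-1$ steps of order $\pi$ without noise (including their nodes), and applies $\mathcal C$. Let $f(\pi,j)$ be its entanglement fidelity, and put
$$
\gamma_j=\sum_\pi\mu(\pi)f(\pi,j)-d^{-2}\ \in[-d^{-2},\,1-d^{-2}].
$$
Let $\delta_T$ be one minus the entanglement fidelity of the whole protocol when the noise replaces the particle by a fixed state on the links in $T$, and is trivial elsewhere. The number $\delta_T$ is at most the error for that noise.

**Lemma 5.** *Let $T\subseteq\{1,\dots,N\}$ be a random set with a permutation-invariant distribution, and set $\min\emptyset=\infty$. Then*
$$
\Big|\sum_{j=1}^N\Pr(\min T=j)\,\gamma_j\Big|\le N\sqrt{\mathbb E\,\delta_T}.\tag{4}
$$

**Proof.** Let the message and a reference $R$ be in a maximally entangled state $\Phi$. First fix $T$. For $k\in T$, the entire link $\mathcal E_k$ is a constant channel. We may dilate it by moving its input into a memory $M_k$ and preparing a fresh output. On $RM_k$ consider the observable
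$$
O=(\mathcal I\otimes\mathcal C^\dagger)(\Phi)-d^{-2}I .
$$
Its spectrum lies in an interval of length one, and its mean vanishes on every state of the form $(I/d)\otimes\rho$.

The decoded state has overlap $1-\delta_T$ with $\Phi$. Its purification is therefore within trace distance $\sqrt{\delta_T}$ of $\Phi$ tensored with another pure state. Hence $|\langle O\rangle_{RM_k}|\le\sqrt{\delta_T}$.

On the other hand, the state of $RM_k$ is the $\mu$-mixture of the states obtained in the definite orders. If another link of $T$ precedes $k$, then $M_k$ is uncorrelated with $R$ and the mean of $O$ is zero. If $k$ is the first link of $T$ and occurs at step $j$, the mean is $f(\pi,j)-d^{-2}$. Summing over $k\in T$ gives, for nonempty $T$,
$$
\Big|\sum_\pi\mu(\pi)\big[f(\pi,\min\pi^{-1}(T))-d^{-2}\big]\Big|\le N\sqrt{\delta_T}.
$$
Now average over $T$. The set $\pi^{-1}(T)$ has the same distribution as $T$, and the square root is concave. ∎

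Unless stated otherwise, we take $\mathcal C$ to be the noiseless protocol with its encoder removed. Then $\gamma_1=1-\delta_\emptyset-d^{-2}$.

**Proof of Theorem 1(b).** Take $T$ uniform among the sets of size $r\le\min(t,N)$. Lemma 5 gives $\sum_j\binom{N-j}{r-1}\gamma_j=0$. The binomial coefficient is a polynomial in $j$ of degree $r-1$, so
$$
\sum_{j=1}^NQ(j)\gamma_j=0\qquad\text{whenever }\deg Q<\min(t,N).\tag{5}
$$
Since $\gamma_1=1-d^{-2}$ and $\gamma_j\ge-d^{-2}$, every such $Q$ that is nonnegative on $\{1,\dots,N\}$ satisfies
$$
Q(1)\le d^{-2}\sum_{j=1}^NQ(j).\tag{6}
$$
This forces $t<N$, since otherwise $Q$ could be the indicator of $j=1$.

Let $p_i$ be the orthonormal polynomials for counting measure on $\{1,\dots,N\}$. They are the normalized discrete Chebyshev polynomials [16, §2.8], and
$$
p_i(1)^2=\frac{2i+1}N\prod_{l=1}^i\frac{N-l}{N+l}.
$$
Set $m=\lceil t/2\rceil-1$ and $Q(j)=\big(\sum_{i\le m}p_i(1)p_i(j)\big)^2$. Inequality (6) and a telescoping sum give
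$$
d^{-2}\ge\sum_{i=0}^mp_i(1)^2=1-\prod_{l=0}^m\frac{N-1-l}{N+l}.
$$
Rearranging and taking reciprocals,
$$
1+\frac1{d^2-1}\ge\prod_{l=0}^m\Big(1+\frac{2l+1}{N-1-l}\Big)\ge1+\frac{(m+1)^2}{N-1}.
$$
This is the claimed bound. ∎

*Communication along a long noisy line.* Say that the noise has *strength at most $p$* if $\frac12\|\mathcal N_k-\mathcal I\|_\diamond\le p$ for every $k$. The channels may all differ, and may include coherent errors. One example is replacement by a fixed state with probability $p$. In a definite order the message then survives with probability at most $(1-p)^N$, whatever the nodes do. A superposition of orders removes the dependence on $N$.

**Theorem 6.** *There are $c=c(d)>0$ and an absolute constant $K$ with the following properties.*

*(a) If $0<p\le c$ and $N\ge p^{-2}$, some Pauli protocol has error at most $e^{-c/p}$ for all noise of strength at most $p$. For every $p\in(0,1]$, every protocol has error at least $N^{-2}e^{-K/p}$ for some noise of strength at most $p$.*

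*(b) If $\sqrt N\le t\le cN$, some Pauli protocol has error at most $e^{-cN/t}$ whenever at most $t$ links are faulty. If $K\sqrt N\le t\le N$, every protocol has error at least $N^{-2}e^{-KN/t}$ for some choice of at most $t$ faults.*

The proof is in Appendix B. For small $p$, an arbitrarily long line is thus far more reliable than a single link of noise strength $p$. For $t$ faults and large $N$, the optimal error is zero when $t\le\sqrt{N/C}$, and is $e^{-\Theta(N/t)}$ when $K\sqrt N\le t\le N/\log N$.

*Conclusions.* With a noiseless order register and noiseless nodes, a superposition of the orders of $N$ channels exactly corrects $\Theta(\sqrt N)$ arbitrary faults on a single carrier of fixed dimension. The particle needs no encoding, and the receiver needs only a classical syndrome. The protection works because the faulty links cannot tell, from their frames and relative order, which frame the sender used. Its limit arises because some link must come first.

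Our construction for general $t$ is an existence proof, and the constant $C(d)$ that it provides is large. We have not determined the best dependence on $d$, or whether the order state can be prepared and measured efficiently.

## Appendix A: Hiding the start of a path

We prove Lemma 3. The plan is to show that subsequence statistics hardly change, in a suitable norm, when a short prefix is added to a word. Convex separation then yields the distributions.

Let $\mathcal V$ be the real vector space spanned by the functions $w\mapsto\binom wu$ with $|u|\le s$, defined on all words over $\Sigma$. We call $|u|$ the degree. The empty word gives the constant function. For a word $a$, define
$$
(L_aF)(w)=F(aw),\qquad\text{so that}\qquad L_{aa'}=L_{a'}L_a .
$$
For a letter $\ell$, the operator $D_\ell=L_\ell-1$ sends $\binom\cdot u$ to $\binom\cdot{u'}$ if $u=\ell u'$, and to zero otherwise. Let $\mathcal J$ be the algebra without unit generated by the $D_\ell$. Its elements lower the degree, so $\mathcal J^{s+1}=0$.

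A *block* is a path of length four from $0$ to $0$. The set $\mathsf B$ of blocks consists of the $d^6$ words
$$
(0,y_1)\,(y_1+e_1,y_2)\,(y_2,y_3)\,(y_3+e_2,0),\qquad y_1,y_2,y_3\in G .
$$
Since $v_4=0$, a path ending at $0$ remains a path when blocks are appended.

**Step 1: Blocks control single letters.** We first show that the letter-count vectors of the blocks span $\mathbb R^\Sigma$. Suppose that $f:\Sigma\to\mathbb R$ sums to zero over the letters of every block. Fixing $y_3$ shows that $f(x,y)=f_1(x)+f_2(y)$. Varying the $y_i$ separately then shows that
$$
f_2(y)+f_1(y+e_1),\qquad f_2(y)+f_1(y),\qquad f_2(y)+f_1(y+e_2)
$$
are all constant in $y$. Each difference $f_1(y+e_i)-f_1(y)$ is therefore constant, and summing over $y$ shows that it is zero. So $f_1$ and $f_2$ are constant, and hence $f=0$.

For a block $b=\ell_1\ell_2\ell_3\ell_4$, expand
$$
L_b-1=D_{\ell_1}+D_{\ell_2}+D_{\ell_3}+D_{\ell_4}+H_b(D),
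$$
where $H_b$ is a sum of eleven products, each with two to four factors. By the spanning property there are real numbers $\alpha_{\ell b}$, depending only on $d$, such that
$$
D_\ell=\sum_b\alpha_{\ell b}\big(L_b-1-H_b(D)\big).\tag{7}
$$
Fix $\Lambda\ge1$ with $\sum_b|\alpha_{\ell b}|\le\Lambda$ for all $\ell$, and set
$$
\eta=\min\Big\{\frac1{44\Lambda^2},\ \frac1{60\Lambda d}\Big\}.
$$

Starting from $D^{(0)}=0$, define $D^{(i+1)}$ by inserting $D^{(i)}$ in the right side of (7). Every term of $H_b$ has at least two factors, so induction gives $D_\ell^{(i)}-D_\ell\in\mathcal J^{i+1}$. Thus $D^{(s)}=D$. In particular, every $L_a$ is a polynomial in the block operators $L_b$.

Suppose now that $\|L_b-1\|\le\eta$ for all blocks, in some operator norm. Then $\|D^{(i)}_\ell\|\le2\Lambda\eta$ by induction, because $2\Lambda\eta\le1$ and
$$
\Lambda\big(\eta+11(2\Lambda\eta)^2\big)\le2\Lambda\eta .
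$$
It follows that every word $a$ of length four satisfies
$$
\|L_a-1\|\le(1+2\Lambda\eta)^4-1\le30\Lambda\eta\le\frac1{2d}.\tag{8}
$$

**Step 2: A norm in which blocks act almost trivially.** Let $q=\lceil6d^6s/\eta^2\rceil$ and $\rho=e^{-1/q}$. Define
$$
\|F\|^2=\sum_{k\ge0}\rho^k\,\mathbb E_{w\in\mathsf B^k}F(w)^2,
$$
where $w$ is a concatenation of $k$ independent uniform blocks. The series converges because $F$ grows polynomially with length.

This is a Hilbert norm. Indeed, if $F$ vanishes on all concatenations of blocks, then by Step 1 so does every $L_aF$. Evaluating at the empty word gives $F(a)=0$ for all $a$.

The definition gives
$$
\mathbb E_b\|L_bF\|^2\le\rho^{-1}\|F\|^2.\tag{9}
$$
Put $\bar L=\mathbb E_bL_b$ and $r=\sqrt\rho$. By (9), $A=r\bar L$ is a contraction. Consider its Möbius transform $B=(A-r)(1-rA)^{-1}$. This is also a contraction, by the standard identity
$$
\|(1-rA)F\|^2-\|(A-r)F\|^2=(1-r^2)\big(\|F\|^2-\|AF\|^2\big).
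$$
Since $A-r\in\mathcal J$ and the two factors of $B$ commute, $B^{s+1}=0$. Therefore
$$
A-r=(1-r^2)B(1+rB)^{-1}=(1-r^2)\sum_{i=1}^s(-r)^{i-1}B^i .
$$
This gives $\|\bar L-1\|\le s(1-r^2)/r\le2s/q$. Using (9) and $\rho^{-1}-1\le2/q$, we obtain
$$
\mathbb E_b\|(L_b-1)F\|^2=\mathbb E_b\|L_bF\|^2-\|F\|^2-2\langle F,(\bar L-1)F\rangle\le\frac{6s}q\|F\|^2 .
$$
There are $d^6$ blocks, so each satisfies $\|L_b-1\|^2\le6d^6s/q\le\eta^2$. Hence (8) holds in this norm.

**Step 3: Words of length $O(s^2)$ carry half the squared norm.** Let $J=10s+4$ and $m=Jq$. We claim that every $F\in\mathcal V$ satisfies
$$
\sum_{k<m}\rho^k\,\mathbb E_{w\in\mathsf B^k}F(w)^2\ge\tfrac12\|F\|^2.\tag{10}
$$

The expectation in (10) is a fixed linear functional of $M^k(F\otimes F)$, where $M=\mathbb E_b(L_b\otimes L_b)$. The operator $M-1$ lowers the total degree, so $(M-1)^{2s+1}=0$. The expectation is thus a polynomial in $k$ of degree at most $2s$.

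Fix $0\le k_0<q$. Let $\phi(j)\ge0$ be the value of this polynomial at $k=k_0+jq$, and put $S=\sum_{j\ge0}e^{-j}\phi(j)$. For $i\le2s$ we have $\phi(i)\le e^{2s}S$. So the $i$th forward difference of $\phi$ at zero has modulus at most $2^ie^{2s}S$. Newton's formula and the bound $2^i\le4^{2s}2^{-i}$ give
$$
\phi(j)\le e^{2s}S\sum_{i\le2s}\binom ji2^i\le(4e)^{2s}(3/2)^jS .
$$
Consequently
$$
\sum_{j\ge J}e^{-j}\phi(j)\le3e^{5s-J/2}S=3e^{-2}S\le S/2 .
$$
Multiplying by $\rho^{k_0}$ and summing over $k_0$ proves (10).

**Step 4: Separation.** Take $n=4m=O_d(s^2)$. Let $\mathcal K_h\subset\mathcal V^*$ be the convex hull of the evaluations at paths of length $n$ from $h$ to $0$. Lemma 3 says exactly that the sets $\mathcal K_h$ have a common point.

Suppose they do not. Then the compact convex set $\prod_h\mathcal K_h$ is strictly separated from the diagonal subspace. So there are $Q_h\in\mathcal V$ with $\sum_hQ_h=0$ and $\sum_h\min_{\mathcal K_h}Q_h>0$. By adding constants that sum to zero, we may assume that each $Q_h$ is strictly positive on $\mathcal K_h$.

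For each $h$, fix a path $\beta_h$ of length four from $h$ to $0$. We use the block $\beta_0$ to pad short paths. For integers $i\ge0$,
$$
\binom{w\beta_0^{\,i}}u=\sum_{u=u'u''}\binom w{u'}\binom{\beta_0^{\,i}}{u''},
$$
and the last factor is a polynomial in $i$ of degree at most $|u''|$. Define $F_h(w)$ as the value of the polynomial $i\mapsto Q_h(w\beta_0^{\,i})$ at $i=m-|w|/4$. Multiplication by $|w|$ raises the degree by at most one, since
$$
(|w|-|u|)\binom wu=\sum_{|a|=|u|+1}\binom au\binom wa .
$$
Hence $F_h\in\mathcal V$. By construction,
$$
\sum_hF_h=0,\qquad F_h(\beta_hw)>0\quad\text{for all }w\in\mathsf B^k,\ k<m.\tag{11}
$$

Put $\Delta_h=(L_{\beta_h}-1)F_h$, and write $F_h^\pm$ for the positive and negative parts of $F_h$. At every $w$ in (11) we have $F_h^-\le|\Delta_h|$ and $\sum_hF_h^+=\sum_hF_h^-$. At these words, therefore,
$$
\sum_hF_h^2\le\Big(\sum_hF_h^-\Big)^2+\sum_h(F_h^-)^2\le(d^2+1)\sum_h\Delta_h^2 .
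$$
Average over $w\in\mathsf B^k$, multiply by $\rho^k$ and sum over $k<m$. Inequalities (10) and (8) give
$$
\frac12\sum_h\|F_h\|^2\le\frac{d^2+1}{4d^2}\sum_h\|F_h\|^2\le\frac5{16}\sum_h\|F_h\|^2 .
$$
Thus every $F_h$ is zero, contradicting (11). ∎

## Appendix B: Error exponents

We prove Theorem 6. Let $C\ge1$ be the constant of Proposition 4, and set $c=1/(2e^2C)$.

**Upper bound in (a).** Use Proposition 4 with $t=\lfloor c/p\rfloor$. The shell has $M\le Ct^2\le N$ links. Keep the actual noise on the core, and write $\mathcal N_k=\mathcal I+\Delta_k$ on the shell. Multilinearity gives $\mathcal T=\sum_T\mathcal T_T$, where $\mathcal T_T$ has $\Delta_k$ on the subset $T$ of the shell and $\mathcal I$ on the rest of it. Proposition 4 gives $\mathcal T_\emptyset=\mathcal I$. By inclusion and exclusion, it also gives $\mathcal T_T=0$ for $1\le|T|\le t$.

For the other terms, we use the fact that every linear map has a representation $\Delta(X)=\operatorname{Tr}_E(AXB^\dagger)$ with $\|A\|\|B\|=\|\Delta\|_\diamond$ [17, §11.5]. Choose such a representation for every link. By multilinearity, the SWITCH acts as $X\mapsto\operatorname{Tr}_{E_1\dots E_N}(W_AXW_B^\dagger)$. Here $W_A=\sum_\pi\sqrt{\mu(\pi)}A_\pi\otimes|\pi\rangle$, and $A_\pi$ is the product of the $A_k$ and the node gates in order $\pi$. The $|\pi\rangle$ are orthogonal, so $\|W_A\|\le\prod_k\|A_k\|$, and likewise for $W_B$. Hence $\|\mathcal T_T\|_\diamond\le(2p)^{|T|}$. The error is at most
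$$
\frac12\sum_{r>t}\binom Mr(2p)^r\le\frac12\sum_{r>t}(2eCpt)^r\le e^{-(t+1)}\le e^{-c/p}.
$$

**Upper bound in (b).** Form $L=\lfloor N/d^2\rfloor$ groups, and give the leftover links trivial gates. Put $\tau=\lfloor cN/t\rfloor$. The shell of Proposition 4 for $\tau$ faulty groups has $n$ groups, where $d^2n\le C\tau^2\le N$. In particular $n/L\le2C\tau^2/N$.

Superpose uniformly over all choices of $n$ groups as the shell, with everything else in the core. The link and node gates do not depend on this choice. The choice can be read from the first $n$ entries of $\pi$, so the receiver can measure it and use the corresponding decoder. Decoding is exact unless the shell contains more than $\tau$ faulty groups. This event has probability at most
$$
\binom t{\tau+1}\Big(\frac nL\Big)^{\tau+1}\le\Big(\frac{2eCt\tau}N\Big)^{\tau+1}\le e^{-cN/t}.
$$

**Lower bounds.** We use a theorem of Borwein, Erdélyi and Kós [13, Theorem 5.1]. There are absolute constants $c_1,c_2>0$ such that, if $F$ is analytic in the unit disc with $|F(z)|\le1/(1-|z|)$, then
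$$
\sup_{1-p\le z<1}|F(z)|\ge|F(0)|^{c_1/p}e^{-c_2/p}\qquad(0<p\le1).
$$

Let $T$ contain each link independently with probability $p'$. The sum in (4) is then $F(1-p')$, where
$$
F(z)=(1-z)\sum_{j=1}^N\gamma_jz^{j-1}.
$$
All coefficients of $F$ lie in $[-1,1]$. If $\delta_\emptyset\le1/4$, then $F(0)\ge1/2$. The quoted theorem and Lemma 5 then give some $p'\in[0,p]$ with
$$
\mathbb E\,\delta_T\ge N^{-2}e^{-K_1/p},\tag{12}
$$
for an absolute constant $K_1\ge2$. If $\delta_\emptyset>1/4$, then (12) holds with $p'=0$.

By multilinearity, $\mathbb E\,\delta_T$ is the entanglement infidelity when every link replaces the particle with probability $p'$. This noise has strength at most $p$, which proves the lower bound in (a).

For (b), take $p=t/(8N)$. Then $\Pr(|T|>t)\le(e/8)^t\le e^{-t}$, and (12) gives
$$
\max_{|T|\le t}\delta_T\ge N^{-2}e^{-8K_1N/t}-e^{-t}.
$$
If $t\ge K\sqrt N$ and the absolute constant $K$ is large enough, the second term is at most half the first. The remaining factor $1/2$ can be absorbed in $K$, because $N/t\ge1$. ∎

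## Appendix C: Comparison with superposed paths and dynamical decoupling

Superpositions of independent noisy paths, as in error filtration [18], are known not to remove noise completely [3,4]. An obstruction persists when only one link is faulty.

Arrange the links in successive layers. Let the particle cross one link per layer, along routes superposed by a noiseless register available to the receiver. Some link in the first layer is used with probability $\lambda>0$. Let it move the particle, when present, into a memory and emit a fixed state. If the noiseless protocol is exact, the observable $O$ of Lemma 5, extended by zero on the empty memory, has mean $\lambda(1-d^{-2})>0$. Exact recovery would force this mean to vanish. No such network corrects even one fault.

The construction also needs both its node gates and its link gates.

**Proposition 7.** *(a) A Pauli protocol with trivial node gates cannot correct two faults. (b) A qubit Pauli protocol with trivial link gates that corrects $t$ faults has $N\ge e^{(1+o(1))\sqrt t}$.*

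**Proof.** (a) Suppose two faults are corrected. Let $\mathcal W$ be the span of the operators $W_a$ in (3) with at most two errors. The Knill–Laflamme conditions [19] give $W^\dagger W'\propto I$ for all $W,W'\in\mathcal W$.

Choose $a$ with at most one error such that $W_a=P\otimes|\varphi_a\rangle$, with $P$ a non-scalar Pauli operator. Without node gates, each branch of $W_a$ is a product of the same $N$ operators $E_k$. For any operator $A$, the Leibniz rule expresses $(AP-PA)\otimes|\varphi_a\rangle$ as a sum of $N$ terms, in which one $E_k$ is replaced by $AE_k-E_kA$. Every term lies in $\mathcal W$. So the traceless operator $P^\dagger(AP-PA)$ is scalar, and hence zero. Thus $P$ commutes with every $A$, a contradiction.

(b) The frame $h_j$ at step $j$ is now independent of the order. Equation (5) holds for every choice of $\mathcal C$. Taking $\mathcal C$ to undo $P_g$ gives
$$
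\sum_jQ(j)\big(\mathbf 1[h_j=g]-\tfrac14\big)=0\qquad(\deg Q<t).
$$
For a nontrivial character $\chi$ of $\mathbb Z_2^2$, the polynomial $\sum_j\chi(h_j)z^{j-1}$ therefore has coefficients $\pm1$ and a zero of order at least $t$ at $z=1$. Boyd [20] proved that any such polynomial has degree at least $e^{(1+o(1))\sqrt t}$. ∎

For qubits, a Pauli decoupling sequence at the nodes therefore cannot reach the quadratic length of Theorem 1 on its own, whatever the state of the order register. Gates that travel with the links, as in the example of [3], make that length attainable.
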